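# The Uniformed Patroller in a Corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Uniformed Patroller Game of Alpern, Chleboun and Katsikas (2019), a Markovian Patroller faces an Attacker who sees her only when she is at his node, and who chooses how long to wait after she leaves. We ask how the cost of her uniform depends on the width of a long corridor. The attack duration and the width $w$ are fixed, the delay is unrestricted, and the length $n$ tends to infinity. Without a uniform the value has order $1/n$. With a uniform it has order $n^{-2}$ on the line, and it is $n^{-4/3+o(1)}$ on the ladder. On the $w\times n$ grid the uniform divides the value by a factor between $n^{1/(6w)}$ and $n^{1/w+o(1)}$. The lower bound on this factor holds for every connected network with diameter $n-1$ and at most $wn$ nodes. The upper bound comes from a patrol made of nested circulations on about $\log_2 w$ scales.

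## 1 Introduction

In the patrolling games of Alpern, Morton and Papadaki (2011), an attack occupies one node for $m$ consecutive periods, and it fails if the Patroller comes there in that time. Alpern, Chleboun and Katsikas (2019) gave the Patroller a uniform; see also Alpern, Chleboun, Katsikas and Lin (2022). Her Attacker waits at his target and starts once she has been absent for $d$ periods in a row. They solved this game for a Markovian Patroller on a star. There the delay $d=2$ is optimal, and for $m=2$ the uniform costs a factor which tends to four as the star grows.

A Markovian Patroller has no memory, but in a wide corridor her position can serve as one. For instance, she can walk east along one wall and west along the other. Here we ask how much of the cost of the uniform this use of width can remove.

A rough calculation on the ladder, which has two lanes, shows the difficulty. Let the Patroller move east in one lane and west in the other, changing lanes with a small probability $p$ per step. A quick return to a node needs two changes, so a short delay is intercepted with probability about $p^2$. Over long distances she diffuses, so a long delay is intercepted with probability about $1/(pn^2)$. The two balance at $p=n^{-2/3}$, which suggests the value $n^{-4/3}$.

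We prove that this exponent is correct, with no assumption that the patrol is homogeneous, symmetric or reversible. Our main result treats every fixed width $w$ and every fixed $m\ge2$. Let $W$ be the largest power of two not exceeding $w$. On the $w\times n$ grid, the ratio of the values without and with a uniform lies between
$$n^{1/(6W-5)-o(1)}\qquad\text{and}\qquad n^{1/(2W-1)+o(1)}.$$
So the cost is a power of $n$ at every fixed width, and its exponent has order exactly $1/w$. Table 1 lists the first cases. We do not determine the exponent exactly for $w\ge3$.

| Width $w$ | 1 | 2 | 3 | 4 to 7 | 8 to 15 |
|---|---|---|---|---|---|
| Exponent at least | 1 | 1/3 | 1/7 | 1/19 | 1/43 |
| Exponent at most | 1 | 1/3 | 1/3 | 1/7 | 1/15 |

*Table 1: The cost of a uniform on the grid, as a power of $n$.*

Both bounds rest on a doubling. A stream of traffic needs an opposing stream to bring the Patroller back at short notice, and the opposing stream needs the same service. Each further scale on which she is unpredictable therefore takes twice as many lanes.

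The closest earlier work is Alpern and Katsikas (2019), who define the game on general networks and treat lines and circles with four and five nodes numerically. They bound the delay and require patrols to respect the symmetries of the network; we do neither. Lin (2019) shows that visibility costs nothing in a model where patrollers are dispatched along a perimeter. Duan, Paccagnan and Bullo (2020) study Markovian patrols against an Attacker who always sees the Patroller. In a long corridor with short attacks their value is zero. Duan, George and Bullo (2018) measure unpredictability by the entropy of return times, and Yang et al. (2024) randomize tours against attackers with several kinds of vision. Opposing lanes were used to speed up mixing by Diaconis, Holmes and Neal (2000) and by Chen, Lovász and Pak (1999). John et al. (2026) apply that idea to patrolling, with lanes that are hidden memory states. Our lanes consist of real nodes, each of which can be attacked, and this is what forces the doubling. Our sequence of scales also occurs, for a different purpose, in the batched bandit problem of Perchet et al. (2016).

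Section 2 sets out the model. Sections 2.1 and 2.2 treat one and two lanes. Section 2.3 proves the general upper bound on the value (Theorem 1), and Section 2.4 constructs the patrol (Theorem 2). Section 2.5 deduces the cost of the uniform, and Section 3 lists what remains open.

## 2 Analysis

A *corridor of length $n$* is a connected network whose nodes are divided into nonempty *columns* $1,\dots,n$, so that each edge lies within a column or joins consecutive columns. Distances are measured in columns. The main example is the $w\times n$ grid, with nodes $(i,a)$, where $i$ is the column and $a$ is the *lane*. Its edges within columns are *rungs*. We write $k=\lfloor\log_2w\rfloor$ and $W=2^k$.

A *patrol* is an irreducible Markov chain $X$ on the nodes, with transition matrix $P$, which in each period stays put or crosses an edge. Let $T_x=\min\{t\ge1:X_t=x\}$ and $S_x(d)=\Pr_x(T_x>d)$. An attack at $x$ with delay $d\ge1$, where $S_x(d)>0$, is intercepted with probability
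$$1-\frac{S_x(d+m-1)}{S_x(d)}.$$
The infimum over $x$ and $d$ is the *guarantee* $v$ of the patrol. The *value* $V$ is the supremum of $v$ over all patrols.

Throughout, $m\ge2$ and $w$ are fixed and $n$ is large. The letters $c$ and $C$ denote positive constants which may change from line to line. They do not depend on $n$, on the corridor or on the patrol.

Let $\mu$ be a stationary measure, called *mass*, with total $|\mu|$, and let $\pi=\mu/|\mu|$. The *flux* of a path $x_0,\dots,x_s$ is $\mu(x_0)\prod_i P(x_{i-1},x_i)$. The flux of a family of paths is the sum of their fluxes. A step from $x$ to $y\ne x$ has flux $q(x,y)=\mu(x)P(x,y)$, and inflow equals outflow at every node.

For $x\neq y$, let $\Phi_D(x,y)$ be the flux of the paths from $x$ to $y$ with all intermediate nodes in $D\setminus\{x,y\}$. We omit $D$ when it is the whole network, so $\Phi(x,y)=\mu(x)\Pr_x(T_y<T_x)$. A *passage* from column $a$ to column $b$ is a path between them whose intermediate nodes lie strictly between these columns.

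We use three standard facts, none of which needs reversibility (Aldous and Fill, 2002, Chapter 2).

* **(F1)** Start the chain with weight $\mu(z)$ at each node $z$ of a nonempty set, and stop it on its first return to that set. These excursions spend total expected time $\mu(y)$ at each node $y$. Hence the excursions containing a path from a given family have flux at most that of the family. Also $\mu(x)\mathbb E_xT_x=|\mu|$.
* **(F2)** $\Phi(x,y)=|\mu|/(\mathbb E_xT_y+\mathbb E_yT_x)$.
* **(F3)** The mean time to reach a target drawn from $\pi$ does not depend on the starting node. Here the time is zero if the chain starts at the target.

We also use two elementary bounds for a killed chain, valid from any start. If it is killed on reaching $z$, or earlier, then
$$\mathbb E(\text{number of visits to }y)\le \mu(y)/\Phi(y,z).\tag{1}$$
If its mean lifetime is at most $L$ from every start, then Markov's inequality gives
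$$\Pr(\text{lifetime}>t)\le2^{-\lfloor t/\lceil 2L\rceil\rfloor}.\tag{2}$$

Until Section 2.4 we normalize $|\mu|=n$, and for a patrol with guarantee $v>0$ we put
$$K=\frac{4(m-1)}{nv}.$$
An upper bound on $v$ is a lower bound on $K$.

**Lemma 1.** *In a corridor of length $n$, any patrol with $v>0$ has the following properties.*

*(i) $\Phi(x,y)\ge1/K$ for all $x\ne y$. Hence $K\ge1$, and the chain killed on leaving a proper subset of the nodes visits each $y$ at most $K\mu(y)$ times on average.*

*(ii) For $m\le t\le n/4$,*
$$\Pr\nolimits_x(t<T_x\le2t)\ \ge\ \frac{t\,S_x(t)}{Kn}\ \ge\ \frac{t}{K^2n\,\mu(x)}.$$

*Proof.* Put $h=v/(m-1)=4/(Kn)$. The stationary chain first visits $x$ at time $d\ge0$ with probability $\pi(x)S_x(d)$. For $d\ge1$ we have $S_x(d+m-1)\le(1-v)S_x(d)$, so the mean time of this first visit is at most $1/h$. By (F3), a random target is reached from any node in mean time at most $1/h$. Travelling by way of a random target gives $\mathbb E_xT_y\le2/h$, and (F2) gives $\Phi(x,y)\ge nh/4=1/K$. Some node has mass at most 1, so $K\ge1$. The last claim of (i) is (1).

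For (ii), note that $ht\le1$ and
$$S_x(2t)/S_x(t)\le(1-v)^{\lfloor t/(m-1)\rfloor}\le e^{-ht/2}\le1-ht/4 .$$
Finally, $\mu(x)S_x(t)\ge\Phi(x,y)\ge1/K$ for a node $y$ at distance at least $(n-1)/2$ from $x$. ∎

**Lemma 2.** *On the grid, let $U$ be a set of lanes and let $a\ne b$ be columns. Let $J$ be the net flux along $U$ from column $a$ to the next column towards $b$. Let $R$ be the flux of the steps which leave $U$ in columns strictly between $a$ and $b$. Then the passages from $a$ to $b$ inside $U$ have flux at least $J-R$.*

*Proof.* Apply (F1) to the union of the two columns, and consider the excursions whose first step goes along $U$ from $a$ towards $b$. Each is a passage inside $U$, or contains a step counted by $R$, or ends with a step along $U$ back to column $a$. Subtracting the last two kinds leaves at least $J-R$. ∎

### 2.1 One lane ($w=1$)

Every patrol on a line is reversible, and width does not improve the order of the guarantee of a reversible patrol.

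**Proposition 1.** *In any corridor of length $n$, a reversible patrol has $v\le2(m-1)/(n-1)^2$. On the line, $V$ has order $n^{-2}$.*

*Proof.* For a reversible chain, Dirichlet's principle says that $\Phi(x,y)$ is the minimum of $\sum_{\{z,z'\}}q(z,z')(g(z)-g(z'))^2$ over functions with $g(x)=0$ and $g(y)=1$. Take $x$ and $y$ in the two end columns and $g$ linear in the column. Then $1/K\le n/(2(n-1)^2)$, which is the first claim.

On the line, let the Patroller move to each neighbour with probability $1/4$. Let $P'$ be $P$ with the row and column of $x$ deleted. It is symmetric and positive semidefinite. Its largest eigenvalue $\lambda$ is at most $1-c/n^2$, because all mean hitting times are at most $Cn^2$. By symmetry, $S_x(d)=\mathbf 1^{\mathsf T}(I-P')P'^{\,d-1}\mathbf 1$. Hence $S_x(d+1)\le\lambda S_x(d)$ and $v\ge c/n^2$. ∎

### 2.2 Two lanes ($w=2$)

We show that every good patrol on the ladder has a stretch where the lanes carry opposite currents and the rungs are seldom used. The Attacker then chooses a delay which is too long for a return within one lane.

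**Proposition 2.** *On the $2\times n$ grid,*
$$n^{-4/3-o(1)}\le V\le C\,n^{-4/3}(\log n)^{2/3}.$$

*Proof.* The lower bound is the case $w=2$ of Theorem 2 below. For the upper bound we must show that $K^3\ge cn/\log^2n$, so we may assume $K\le n^{1/3}$.

*Choice of the stretch.* Let $u(x)$ be the probability of reaching column $n$ before column 1, starting from $x$. Let $\kappa$ be the flux of passages from column 1 to column $n$. The chain started in column 1 and killed in column $n$ makes one such passage, so Lemma 1(i) gives $\kappa\ge1/K$.

Give the edge $\{x,y\}$ the *energy* $(q(x,y)+q(y,x))(u(x)-u(y))^2$. The total energy is $2\sum_x\mu(x)u(x)(u-Pu)(x)=2\kappa$. By the Hardy–Littlewood maximal inequality, there are an absolute constant $C_0$ and a column $i_0$ in the middle third with the following property. For every $r\ge1$, the columns within distance $r$ of $i_0$ have mass at most $C_0r$, and the edges meeting them have energy at most $C_0r\kappa/n$.

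For a function $g$ on the nodes put
$$\begin{aligned}\theta_g(x,y)&=q(x,y)g(y)-q(y,x)g(x)\\&=\big(q(x,y)-q(y,x)\big)g(x)+q(x,y)\big(g(y)-g(x)\big).\end{aligned}\tag{3}$$
This is antisymmetric, and $\sum_y\theta_g(x,y)=\mu(x)(Pg-g)(x)$. So if $g-u$ is constant, $\theta_g$ is a flow of size $\kappa$ from column 1 to column $n$.

Let $J$ be the net flux from $(i_0,1)$ to $(i_0+1,1)$. The corresponding net flux in lane 2 is $-J$. Let $\Delta=u(i_0,1)-u(i_0,2)$. On these two edges, with $g=u$, the last term of (3) is at most $C_0\sqrt{\kappa/n}=o(\kappa)$ in absolute value. Adding (3) over the two edges gives $J\Delta\ge\kappa/2$. After exchanging the lanes if necessary, $\Delta>0$ and $\kappa/2\le J\le C_0$.

Put $t=\lceil C_1J^{-2}\log^2n\rceil$, with $C_1$ to be chosen. Then $m\le t=o(n)$. The *stretch* consists of the columns within distance $3t$ of $i_0$. The energy $E$ of the edges meeting it satisfies
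$$\frac{E}{\Delta^2}\le\frac{CtJ^2K}{n}=o(J).\tag{4}$$
The last step holds because $tJK\le CK^2\log^2n=o(n)$.

*The rungs of the stretch carry little flux.* We claim that, throughout the stretch, $u$ differs by at most $\Delta/4$ from its value in column $i_0$ of the same lane. Suppose this holds on an interval $I$ of the stretch containing $i_0$. Across each rung of $I$, $u$ changes by at least $\Delta/2$. So these rungs have total flux at most $4E/\Delta^2=o(J)$. The net flux on every lane edge meeting $I$ is therefore $(1+o(1))J$, rightwards in lane 1 and leftwards in lane 2.

Fix a lane $a$ and let $g=u-u(i_0,a)$. On the edge of this lane from $i_0$ to $i_0+1$, the flow $\theta_g$ is $o(\kappa)=o(J\Delta)$. As $|g|\le2\Delta$ on $I$, the rungs change this flow by $o(J\Delta)$ in total. Hence $\theta_g=o(J\Delta)$ on every edge $\{x,y\}$ of the lane which meets $I$.

If such an edge has $|g(x)|\ge\Delta/8$, then (3) gives $q(x,y)|g(y)-g(x)|\ge J\Delta/10$. Thus $|g(y)-g(x)|$ is at most $10/(J\Delta)$ times the energy of the edge. These increments add up to at most $10E/(J\Delta)=o(\Delta)$. So $|g|\le\Delta/8+o(\Delta)$ on lane $a$ in the two columns next to $I$, and the claim follows by induction.

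The total flux $R$ of the rungs of the stretch now satisfies, by (4),
$$R\le CtJ^2K/n=o(J).\tag{5}$$

Let $y$ be within distance $2t$ of $i_0$. By Lemma 2, the passages from $y$ along its lane to the downstream end of the stretch have flux at least $J/2$. So, by (1), the chain killed beyond distance $2t$ from $i_0$ visits $y$ at most $2\mu(y)/J$ times on average. For $x=(i_0,1)$ we also get $\mu(x)S_x(t)\ge J/2$. Lemma 1(ii) then gives
$$\mu(x)\Pr\nolimits_x(t<T_x\le2t)\ge\frac{tJ}{2Kn}\ge n^{-2}.\tag{6}$$

*Counting the returns.* We first bound the returns in (6) which stay in lane 1. Put $r=\lceil C_2J^{-1}\log n\rceil$. A return which reaches distance $r$ contains a passage against the current between columns $i_0$ and $i_0\pm r$. Let $q_1,\dots,q_r$ be the downstream fluxes on its edges, so that $\sum q_i\le C_0r$. The flux of such a passage is at most that of its reversal times
$$\prod_i\Big(1-\frac{J}{2q_i}\Big)\le\exp\Big(-\frac{Jr}{2C_0}\Big).$$
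The reversals on each side have total flux at most $n$. By (F1), these returns have flux at most $n^{-3}$ if $C_2$ is large.

The mean time to leave the columns within distance $r$ is at most $2C_0r/J$. By (2), the returns which stay there for $t$ periods also have flux at most $n^{-3}$, if $C_1$ is large compared with $C_2$.

Every other return in (6) crosses rungs twice. By (F1), the excursions from $x$ which cross a rung of the stretch have flux at most $R$. After that crossing, the expected number of further crossings before going beyond distance $2t$ is at most $2R/J$. Comparing with (6) and using (5),
$$\frac{tJ}{Kn}\le\frac{CR^2}{J}\le\frac{Ct^2J^3K^2}{n^2}.$$
Hence $n\le CtJ^2K^3\le CK^3\log^2n$. ∎

### 2.3 An upper bound for all widths

In this section the corridor has at most $wn$ nodes and is otherwise arbitrary. We fix a patrol with $K\le n$.

A set $A$ of nodes is *closed* on the interval $[a,b]$ from left to right if the passages from $a$ to $b$ inside $A$ have flux less than $n^{-6}$. Closure from right to left is defined in the same way. By Lemma 1(i), for a chain killed on leaving a proper subset of the nodes,
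$$\Pr(\text{it makes a passage of }[a,b]\text{ inside }A\text{ in a given closed direction})\le n^{-5}.\tag{7}$$
If $A$ is not closed in some direction, then from some node the chain makes such a passage with probability at least $n^{-7}$.

A column is *light* if its mass is at most $4W$. The *weight* of an interval is its number of columns plus its mass. We call $A$ *$(j,N,\lambda)$-thin* on an interval $I$ if

* $I$ contains at least $N$ light columns in which $A$ has fewer than $2^j$ nodes, and
* $I$ has weight at most $\lambda N$.

We refer to the columns in the first condition as *marked*. Define
$$N_0=1,\qquad N_j=(K^5nN_{j-1})^{1/2}.$$
We prove the following statement by induction on $j$.

> $(*_j)$ For every $\lambda$ there is $C$ such that, for large $n$, the following holds. If $A$ is $(j,N,\lambda)$-thin on $I$ and $N\ge N_j(\log n)^C$, then $A$ is closed on $I$ in both directions.

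Statement $(*_0)$ is clear, since $A$ then misses a column of $I$. The induction step has two halves. The first shows that a thin set has no room for traffic both ways.

**Lemma 3.** *Assume $(*_{j-1})$. For every $\lambda$ there is $C$ such that, for large $n$, the following holds. If $A$ is $(j,N,\lambda)$-thin on $I\ne[1,n]$ and $N\ge KN_{j-1}(\log n)^C$, then $A$ is closed on $I$ in at least one direction.*

*Proof.* Suppose not. Discard the nodes of $A$ outside $I$, and kill the chain when it leaves $A$. Put $M=\lceil K\log^2n\rceil$ and $s=\lfloor N/(3M)\rfloor$. Take $M$ disjoint intervals, each spanned by $3s$ consecutive marked columns. At least half of them have weight at most $2\lambda N/M\le12\lambda s$.

For each such interval $[a,b]$, let $p$ be the largest probability of reaching column $b$ from a node of $A$ in column $a$. Define $p'$ likewise in the other direction. By the strong Markov property, the product of $pp'$ over the $M$ intervals is at least $n^{-14}$. So one interval $[a,b]$ of weight at most $12\lambda s$ has
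$$pp'\ge n^{-28/M}\ge1-\varepsilon,\qquad\text{where }\varepsilon=\frac{28}{K\log n}.$$
Let $I_1,I_2,I_3$ be spanned by its first, second and third groups of $s$ marked columns.

Split $A$ into two parts in any way. In each marked column one of the parts has fewer than $2^{j-1}$ nodes. Hence one part is $(j-1,s/2,24\lambda)$-thin on $I_1$. If $C$ is large, $(*_{j-1})$ shows that this part is closed on $I_1$ in both directions. The same reasoning applies to $I_3$.

Let $F$ consist of the nodes of $A$ from which column $b$ is reached with probability at least $1-2\varepsilon$. From the node attaining $p$, the chain fails to reach column $b$ with probability at most $\varepsilon$. Once outside $F$ it fails with probability at least $2\varepsilon$. So with probability at least $1/2$ it reaches column $b$ without leaving $F$. By (7), $F$ is not closed on $I_1$ from left to right. Therefore $A\setminus F$ is closed on $I_1$ in both directions. Define $F'$ symmetrically, with column $a$ as the goal. Then $A\setminus F'$ is closed on $I_3$ in both directions.

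Start at any node of $F$ in $I_1$. With probability at least $1-2\varepsilon$ the chain reaches column $b$, making a passage of $I_3$ on the way. By (7), it meets $F'$ in $I_3$ with probability at least $1-3\varepsilon$. From there it returns to $F$ in $I_1$ with probability at least $1-3\varepsilon$, and so on.

Every such trip visits a fixed light column of $I_2$. The expected number of visits to that column is thus at least
$$\sum_{i\ge1}(1-3\varepsilon)^i=\frac{K\log n}{84}-1.$$
Lemma 1(i) bounds it by $4WK$, a contradiction for large $n$. ∎

The second half concerns a set with traffic one way only. A late return to one of its nodes must leave the set and enter it again. If the set can be followed for a long distance, both events are rare, and the Attacker profits.

**Lemma 4.** *Statement $(*_{j-1})$ implies $(*_j)$.*

*Proof.* Let $A$ be $(j,N,\lambda)$-thin on $I$, with $N\ge N_j(\log n)^C$. Suppose that $A$ is not closed on $I$, say from left to right. Discard the nodes of $A$ outside $I$. Since $N_j\le N\le n$, we have $K^5N_{j-1}\le n$, and hence $N_j\ge K^5N_{j-1}$.

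Put $M=\lceil\log^2n\rceil$ and $s=\lfloor N/M\rfloor$. As in Lemma 3, there is an interval $[a,b]$, spanned by $s$ marked columns and of weight at most $4\lambda s$, with the following property. Let $f(z)$ be the probability of reaching column $b$ from $z$ without leaving $A$. Then $f(z_0)\ge n^{-14/M}\ge1/2$ for some $z_0\in A$ in column $a$.

*Candidate columns.* Let $C'$ be the constant of Lemma 3 for the parameter $112\lambda$. Put
$$N'=\lceil KN_{j-1}(\log n)^{C'}\rceil,\qquad t=N'\lceil K\log^2n\rceil,\qquad Z=\lfloor s/(7t)\rfloor .$$
If $C$ is large then $Z\ge2$, and so $m\le t\le n/4$.

Take $Z$ disjoint runs of $7t$ consecutive marked columns in $[a,b]$. At least half of them span weight at most $8\lambda s/Z\le112\lambda t$. In such a run, the middle $3t$ marked columns contain $t/N'$ disjoint groups of $2N'+1$ consecutive marked columns. Choose a group spanning weight at most $112\lambda N'$, and call its central column a *candidate*.

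There are at least $Z/2$ candidates. Their neighbourhoods of radius $2t$ are disjoint and lie strictly between $a$ and $b$. On each side of a candidate, the $N'$ columns of its group span an interval on which, by Lemma 3, $A$ is closed in at least one direction.

*Exits and entrances.* Start the chain at $z_0$. For a candidate $i$, let $\alpha_i$ be the probability that the chain reaches column $i$ inside $A$, and leaves $A$ within $2t$ periods of first doing so. These events are disjoint, so $\sum_i\alpha_i\le1$.

For $y\notin A$ to the left of column $b$, let $\nu(y)$ be the flux of the paths which start at $y$, then stay in $A$, and end on first reaching column $b$. As histories of the stationary chain up to a fixed time, all these paths are mutually exclusive. Column $b$ is light, so $\sum_y\nu(y)\le4W$. Let $\beta_i$ be the sum of $\nu(y)$ over the nodes $y\notin A$ within distance $2t$ of $i$.

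Fix a candidate $i$ with $\alpha_i+\beta_i\le2(1+4W)/Z$. With probability at least $1/4$, the chain from $z_0$ reaches column $i$ inside $A$ and first does so at a node with $f\ge1/4$. So column $i$ contains a node $x\in A$ with
$$f(x)\ge\tfrac14,\qquad \Pr\nolimits_x(\text{leave }A\text{ within }2t\text{ periods})\le4\alpha_i .$$

*Counting the returns.* We bound $\Pr_x(t<T_x\le2t)$. A return inside $A$ either stays in the span of the group for $t$ periods, or passes one of the two side intervals in both directions. The mean time to leave the span is at most $112\lambda KN'$. By (2) and (7), returns inside $A$ have probability at most $3n^{-5}$.

Split any other return at its last node $y\notin A$. By the choice of $x$ and Lemma 1(i), the expected number of visits to $y$ in the first $2t$ periods is at most $4\alpha_iK\mu(y)$. Let $g(y)$ be the probability of going from $y$ to $x$ through $A$ without meeting column $b$. Continuing such a path from $x$ to column $b$ shows that $\mu(y)g(y)f(x)\le\nu(y)$. So these returns have probability at most
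$$\sum_y4\alpha_iK\mu(y)g(y)\le16K\alpha_i\beta_i=O(K/Z^2),$$
where the sum is over $y\notin A$ within distance $2t$ of $i$.

Lemma 1(ii) says that the total probability is at least $t/(4WK^2n)$, which is much larger than $n^{-5}$. Hence $Z^2=O(K^3n/t)$, and
$$N\le2Ms\le28MtZ=O\big(M(K^3nt)^{1/2}\big)\le N_j(\log n)^{C'/2+4}.$$
This is a contradiction if $C$ is large. ∎

The two lemmas give the general bound.

**Theorem 1.** *Fix $m\ge2$ and $w\ge1$, and let $W$ be the largest power of two not exceeding $w$. There is $C$ such that, for large $n$, every corridor of length $n$ with at most $wn$ nodes has*
$$V\le n^{-1-1/(6W-5)}(\log n)^C .$$

*Proof.* Take a patrol with $v>0$. If $K>n$ there is nothing to prove. Otherwise $(*_k)$ holds, by Lemma 4.

Let $A$ be the set of all nodes and let $I=[2,n-1]$. The chain started in one end column and killed in the other is certain to pass $I$. By (7), $A$ is closed on $I$ in neither direction.

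Since $w\le2W-1$, at least $n/(2W)$ columns have fewer than $2W$ nodes. At most $n/(4W)$ columns are not light. So $A$ is $(k+1,\,n/(5W),\,10W)$-thin on $I$, and Lemma 3 forces $n\le KN_k(\log n)^C$. Solving the recursion gives
$$N_k=n^{1-1/W}K^{5-5/W}.$$
Therefore $K^{6W-5}\ge n/(\log n)^{CW}$, as required. ∎

### 2.4 A patrol for all widths

We now construct a patrol on the $w\times n$ grid for $w\ge2$. Fix $0<\delta\le1/(4W)$. Constants may depend on $\delta$, and $\asymp$ denotes equality up to constant factors. We specify the fluxes first, since they determine the routes she takes. We then specify the masses, which determine how long she waits at each node.

**Cells.** Bisect $[1,n]$ repeatedly into nearly equal halves. The intervals obtained after $i$ rounds are the *cells of scale* $r=n/2^i$. They have $\lfloor r\rfloor$ or $\lceil r\rceil$ columns. Stop at the scale $t_0\in[4,8)$. Put $h_0=n^{-2W/(2W-1)}$, and choose scales $t_1<\dots<t_k=\ell$ with $t_j\asymp h_0^{-(1-2^{-j})}$. Then
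$$\frac{t_{j-1}}{t_j^2}\asymp h_0\asymp\frac{\ell}{n^2},\qquad \ell\le n^{1-2\delta}.\tag{8}$$
The cells of scale $\ell$ are called *blocks*.

The *rank* $\rho(i)$ of column $i$ is the largest scale of a cell having $i$ as an end column, or $t_0$ if there is none. The *interior* of a cell excludes its two end columns. Summing over scales shows that, in a cell of scale $r$,
$$\sum_{i\text{ interior}}\rho(i)^{1+\delta}\le Cr^{1+\delta}.\tag{9}$$

**Bundles.** The set of all lanes is the $k$-*bundle*. For $j\ge1$, split each $j$-bundle into two $(j-1)$-bundles of consecutive lanes and nearly equal size. Each 0-bundle has one or two lanes. A rung has *level* $j$ if $j$ is least such that its two lanes lie in one $j$-bundle.

Give the two $(k-1)$-bundles the *currents* $1$ and $-1$. When a bundle with current $J$ is split further, give its halves the currents $2J$ and $-J$. Within a 0-bundle, share the current equally between the lanes. The lane currents $J_1,\dots,J_w$ add up to zero. The two halves of any bundle have currents of opposite signs and of absolute value at least 1.

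**Fluxes.** Let $\varepsilon>0$ be a small constant, fixed in Lemma 6.

* Within a block, each edge of lane $a$ has flux $1+\max(J_a,0)$ to the right and $1+\max(-J_a,0)$ to the left.
* Between neighbouring blocks only the edge in lane 1 is used, with flux 1 each way. Its ends are called *doors*.
* A rung of level $j$ in column $i$ has flux $\varepsilon\min\{1,(\rho^*(i)/t_j)^{1+\delta}\}$ each way. Here $\rho^*(i)$ is the largest rank among column $i$ and its neighbours.
* In the last column of each block, add a net flux $J_1+\dots+J_a$ from lane $a$ to lane $a+1$, for each $a<w$. Do the opposite in its first column. In each case the addition is made in one direction only.

Inflow equals outflow at every node, and the outflow lies between 1 and a constant $C_0$.

**Masses.** Put $\mu(i,a)=2C_0\rho(i)^{1+\delta}$, except at the two *bases* $(1,1)$ and $(n,1)$, which have mass $H=2C_0n^{1+4\delta}$. Define $P(x,y)=q(x,y)/\mu(x)$ for $y\ne x$. This is a patrol with stationary measure $\mu$ and $|\mu|\le CH$. At every node it stays put with probability at least $1/2$.

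The next two lemmas concern routes only.

**Lemma 5.** *If $x,y,z$ are distinct and $y\in D$, then $\Phi_D(x,z)\ge c\,\Phi_D(x,y)\Phi_D(y,z)$.*

*Proof.* Delete the waiting steps from the chain. Let $e(x,y)$ be the probability that it goes from $x$ to $y$ through $D$ without returning to $x$. Since outflows are of order 1, $e\asymp\Phi_D$.

Write $e(y,z)=p+p'$, where $p$ counts the paths which avoid $x$. Concatenation gives $e(x,y)\,p\le e(x,z)$. The paths counted by $p'$ reach $x$ and then reach $z$ before $y$. From $x$, the expected number of visits to $x$ before reaching $y$ or leaving $D$ is at most $1/e(x,y)$. So $p'\le e(x,z)/e(x,y)$. Thus $e(x,y)e(y,z)\le2e(x,z)$. ∎

Since $\Phi_D\le C_0$, the lemma extends to any bounded sequence of nodes whose intermediate terms lie in $D$: first delete the loops in the sequence.

**Lemma 6.** *Let $x\ne y$ be nodes in a cell of scale $r$, and let $D$ be the set of nodes in its interior.*

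*(i) If $r=t_j$ and $x,y$ lie in one $j$-bundle, then $\Phi_D(x,y)\ge c$.*

*(ii) If $t_{j-1}\le r\le t_j$ and $x,y$ lie in one $(j-1)$-bundle, then $\Phi_D(x,y)\Phi_D(y,x)\ge c(r/t_j)^{2+2\delta}$.*

*(iii) If $r\ge\ell$ and $x,y$ are at distance $s$, then $\Phi_D(x,y)\ge c/(1+s/\ell)$. Also, the excursions from any node which reach distance $s\geq1$ have flux at most $C/(1+s/\ell)$.*

*Proof.* Say that $x$ is *linked to* $y$ if $\Phi_D(x,y)\ge c$. By Lemma 5, we may compose a bounded number of links. In (i) and (ii), a node in an end column is linked both ways to its neighbour in $D$. So we may take $x,y\in D$.

For $j=0$, (i) holds because the cell has bounded size and every step inside the bundle has flux at least $\varepsilon$.

Assume (i) for $j-1$. Let $t_{j-1}\le r\le t_j$, and let $U$ be a $(j-1)$-bundle. Two nodes of $U$ in the same column are linked, by (i) applied to a subcell. Rungs leaving $U$ have level at least $j$. By (9), their total flux strictly between two interior columns is at most $C\varepsilon(r/t_j)^{1+\delta}$, where $C$ does not depend on $\varepsilon$. We fix $\varepsilon$ so that this is at most $1/2$.

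Lemma 2 now shows that the passages inside $U$, from any interior column to any interior column downstream, have flux at least $1/2$. Some pair of end nodes carries at least $1/(2w^2)$ of this. Consequently each node of $U$ in $D$ is linked to every other such node which is level with it or downstream of it.

The other half $U'$ of the $j$-bundle runs in the opposite direction. In the first and last interior columns, the rung between $U$ and $U'$ has flux at least $\varepsilon(r/t_j)^{1+\delta}$. To go upstream in $U$, follow $U$ to one of these rungs, follow $U'$ to the other, and then follow $U$ again. This proves (ii). When $r=t_j$ both rungs are links, which proves (i) for $j$.

For (iii), watch the chain only at the doors. Each door separates the doors on its left from those on its right, so this gives a birth-death chain. By (i) with $j=k$, the flux between consecutive doors is of order 1. By the series law for birth-death chains, two doors $M$ places apart have $\Phi\asymp1/M$.

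If $x$ and $y$ share a block, the lower bound is (i). Otherwise link $x$ to the door of its block facing $y$, go from there to the door of the block of $y$ facing $x$, and link that door to $y$. The middle part stays between the two doors, and hence in $D$. For the upper bound, an excursion reaching distance $s\ge C\ell$ travels between two specified doors at least $cs/\ell$ places apart, on the left or on the right. So (F1) applies. For smaller $s$, use the bound on outflow. ∎

We need returns at every individual time, and the waiting provides them. The first inequality below is a renewal bound of the kind proved by Bloomfield (1971).

**Lemma 7.** *Let $D$ be a set of nodes containing neither $x$ nor $y$, where $x\neq y$. Put $\alpha=\Phi_D(x,y)$ and $\beta=\Phi_D(y,x)$. Let $\kappa$ be the flux of the excursions from $y$ which leave $D\cup\{y\}$. Let $L=1+\sum_{z\in D}G(z)$, where $G(z)$ is the expected number of visits to $z$, starting from $z$, before leaving $D$. Put*
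$$\gamma_t=\exp\Big(-2\,\frac{\mu(D)+t\kappa}{\mu(y)}\Big).$$
*Then $\Pr_y(X_t=y,\ T_x>t)\ge\gamma_t$ for all $t\geq0$. For $t\ge4L$,*
$$\Pr\nolimits_x(X_t=y,\ T_x>t)\ge\frac{\alpha\gamma_t}{2\mu(x)},\qquad \Pr\nolimits_y(T_x=t)\ge\frac{\beta\gamma_t}{2\mu(y)},\qquad \Pr\nolimits_x(T_x=t)\ge\frac{\alpha\beta\gamma_t}{4\mu(x)\mu(y)}.$$

*Proof.* Let $R$ be the return time to $y$, set to infinity if the chain first leaves $D\cup\{y\}$. Then $\Pr(R>i)\le1/2$ for $i\ge1$. By (F1),
$$\sum_{i=1}^t\Pr(R>i)\le(\mu(D)+t\kappa)/\mu(y).$$
Attach an independent copy $R_s$ of $R$ to each time $s$, and generate the visits to $y$ by jumping from $s$ to $s+R_s$. If $s+R_s\le t$ for every $s<t$, there is a visit at time $t$. This has probability $\prod_{i=1}^t\Pr(R\le i)\ge\gamma_t$.

A path from $x$ conditioned to be among those counted by $\alpha$ visits each $z\in D$ at most $G(z)$ times on average. So its mean length is at most $L$, and paths of length at most $2L$ carry at least half of $\alpha$. The same holds for $\beta$. The remaining inequalities follow by splitting paths at their first and last visits to $y$, since $\gamma_t$ decreases in $t$. ∎

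**Theorem 2.** *Fix $m\ge2$ and $w\ge1$, and let $W$ be the largest power of two not exceeding $w$. On the $w\times n$ grid,*
$$V\ge n^{-1-1/(2W-1)-o(1)}.$$

*Proof.* The case $w=1$ is Proposition 1. For $w\ge2$, use the patrol above. Fix $x$, and write $f_t=\Pr_x(T_x=t)$ and $S=S_x$. We show that
$$f_t\ge c\,n^{-7\delta}h_0\,S(t-1)\qquad\text{for all }t\ge2.\tag{10}$$
This gives $v\ge cn^{-7\delta}h_0$, which suffices because $\delta$ is arbitrarily small. The bound on outflow and (F1) give
$$\mu(x)S(t-1)\le C\min\{1,H/t\}.\tag{11}$$
Put $\tau(r)=(1+r/\ell)r^{1+\delta}$, and let $C_1$ be a large constant.

*Bounded times.* The node $x$ has a neighbour in its lane in the interior of its smallest cell. That neighbour has bounded mass. Stepping there, waiting and stepping back gives $\mu(x)f_t\ge c\,2^{-t}$. This proves (10) for $t$ up to any fixed constant.

*Intermediate times.* Let $r\ge32$ be a scale, and let $C_1\tau(r)\le t\le C_1\tau(2r)$. Consider the cell of scale $r$ containing $x$. The last column of its first quarter and the first column of its last quarter both have rank $r/4$. One of them is at distance at least $r/8$ from $x$ and from both ends of the cell. Let $y$ be the node of that column in the lane of $x$. Let $D$ be the interior of the cell without $x$ and $y$.

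By (9), $\mu(D)\le C\mu(y)$, and $\mu(y)\asymp r^{1+\delta}$. Lemma 6(iii), applied to the whole grid, gives $\kappa\le C/(1+r/\ell)$. Together with (1), it also gives $G(z)\le\mu(z)/\Phi(z,x)\le C(1+r/\ell)\mu(z)$, so $L\le C\tau(r)$. For large $C_1$, Lemma 7 applies with $\gamma_t\ge c$, and
$$\mu(x)f_t\ge c\,\alpha\beta\,r^{-1-\delta}.$$

If $t_{j-1}\le r\le t_j$, then Lemma 6(ii) and (8) give
$$\mu(x)f_t\ge c\,r^{1+\delta}/t_j^{2+2\delta}\ge c\,n^{-2\delta}h_0 .$$
If $r\ge\ell$, then $\alpha\beta\ge c(\ell/r)^2$, and
$$\mu(x)f_t\cdot t/H\ge c\,\ell/(rH)\ge c\,n^{-4\delta}h_0 .$$
In both cases (11) yields (10). We have now covered all $t\le C_1\tau(n)$.

*Long times.* Let $s$ be the distance from $x$ to the nearer base.

* If $s\ge n^{1-2\delta}$, let $Y$ consist of both bases, and put $\Theta=\lceil n^{2+2\delta}/\ell\rceil$.
* Otherwise let $Y$ consist of the farther base, and put $\Theta=\lceil n^{2+3\delta}/\ell\rceil$.

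By (1), (9) and Lemma 6(iii), the mean time to reach $Y\cup\{x\}$ is at most $C\tau(n)$ in the first case. In the second it is at most $C\tau(n)+CH(1+s/\ell)$. Both bounds are at most $Cn^{-\delta}\Theta$. By (2), the chain avoids $Y\cup\{x\}$ for $\Theta$ periods with probability at most $e^{-cn^\delta}$, from any start.

Apply Lemma 7 to $y\in Y$, with $D$ the set of all nodes except $x$ and the bases. Here $\mu(y)=H$, $\mu(D)\le CH$, $L\le C\tau(n)$ and $\alpha,\beta\ge c\ell/n$. Also $\kappa\le C\ell/\operatorname{dist}(x,y)$, so $\Theta\kappa\le CH$ in both cases. Hence $\gamma_t\ge c_1$ for all $t\le3\Theta$, where $c_1>0$ is a constant.

For $C_1\tau(n)\le t\le3\Theta$, Lemma 7 and (11) give
$$\frac{f_t}{S(t-1)}\ge c\,\frac{(\ell/n)^2}{H}\cdot\frac{\tau(n)}{H}\ge c\,n^{-7\delta}h_0 .$$

For later times put $a(t)=\Pr_x(X_t\in Y,\ T_x>t)$. Lemma 7 gives $a(t+\Theta)\ge c_1a(t)$ for all $t$, and $a(t)\ge n^{-C}$ for $\Theta\le t\le2\Theta$. Separate the paths which visit $Y$ during $(t,t+\Theta]$ from those which do not, and apply Lemma 7 at the first such visit. This gives
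$$S(t+\Theta)\le a(t+\Theta)/c_1+e^{-cn^\delta}S(t).$$
Dividing by $a(t+\Theta)$ and using induction, we get $S(t)\le2a(t)/c_1$ for all $t\ge2\Theta$. For these $t$, Lemma 7 gives
$$f_{t+\Theta}\ge a(t)\min_{y\in Y}\Pr\nolimits_y(T_x=\Theta)\ge\frac{c\,\ell}{nH}\,S(t)\ge c\,n^{-4\delta}h_0\,S(t+\Theta-1).$$
This completes the proof of (10). ∎

### 2.5 What the uniform costs

Let $\tilde V$ be the value when the Patroller wears no uniform, so that the Attacker chooses a node and a starting time without seeing her. On a network with $\nu$ nodes, $1/\nu\le\tilde V\le m/\nu$. For the lower bound she uses a stationary patrol with uniform stationary distribution. For the upper bound he attacks a random node. Combining this with Propositions 1 and 2 and Theorems 1 and 2 gives the following result.

**Proposition 3.** *Fix $m\ge2$ and $w\ge1$. On the $w\times n$ grid, as $n\to\infty$,*
$$n^{1/(6W-5)-o(1)}\le\tilde V/V\le n^{1/(2W-1)+o(1)}.$$
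*The ratio has order $n$ for $w=1$, and equals $n^{1/3+o(1)}$ for $w=2$. The displayed lower bound holds for every connected network with diameter $n-1$ and at most $wn$ nodes.*

For the last assertion, take as columns the sets of nodes at each graph distance from one end of a diameter. Since $6W-5<6w$ and $2W-1\ge w$, the ratio on the grid lies between $n^{1/(6w)}$ and $n^{1/w+o(1)}$ for large $n$.

## 3 Conclusion

For a Markovian Patroller facing attacks of fixed duration, a uniform costs a power of the length in any corridor of fixed width. On the grid the exponent is inversely proportional to the width, up to an absolute constant factor. To benefit from the width she must circulate, since reversible patrols guarantee only $O(n^{-2})$.

The Attacker's problem also differs from that on the star. On a long grid no bounded delay is adequate, because a random walk which sometimes stays put intercepts all such attacks with probability bounded away from zero.

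Three questions remain open. The first is the exact exponent for $w\ge3$; for three lanes we know only the bounds $1/7$ and $1/3$. The second is whether the factor $(\log n)^{2/3}$ in Proposition 2 is needed. The third is how the picture changes when the width or the attack duration grows with $n$, since our constants depend on both.
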